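# Constant-Factor Cooperation through Egocentric Modeling with Phantom Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a finite-horizon Roboflag drill with $N$ defenders. Each defender is an arbitrary finite Markov chain controlled by its own actions, and attackers arrive independently from stage to stage according to a known law. The defenders see the same attackers but not each other, and they share only aggregate counts between drills. Egocentric modeling can then reach a consistent model at which the team earns a fraction $O(1/N)$ of the optimum. We show that this loss is avoided if each defender replaces half of its observations by private random samples. The multiparameter iteration converges almost surely. Up to an arbitrarily small smoothing error, its limit earns at least one third as much as an optimal, fully informed dispatcher that assigns each attacker on arrival. When engagements are settled on arrival, this benchmark is the unrestricted centralized optimum. When attackers wait, motion is deterministic, and a defender can intercept at most $K$ attackers arriving within one lifetime, the limit earns a fraction $1/(6(K+1))$ of the unrestricted optimum. The order $1/K$ is tight for the method.

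## I. INTRODUCTION

A large team is much easier to design if every member can plan as though it were alone, with a simple statistical model standing in for everybody else. Seah and Shamma [1] proposed to find such models by iteration. Each agent optimizes against its current model, the team is deployed, and the model is averaged with what was observed. In a two-defender version of the Roboflag drill [2], their best design intercepted 96.1% of the attackers, against 97.6% for centralized control. They proved convergence for one scalar parameter.

Convergence makes the models consistent with the behavior they produce. The purpose of the decomposition, however, is to approach centralized performance, and consistency does not imply this. Later work on empirical evidence equilibria [3], [4] also concerns consistency and convergence. The related subjective approximations of [5] were assessed experimentally.

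Performance guarantees are known for agents with independent dynamics and no shared random input. Zhang et al. [6] bound the price of anarchy relative to the best local policies, and Chen et al. [7] obtain half of the centralized optimum for submodular rewards. In those settings, local policies make the agents statistically independent. In the Roboflag drill they do not, because all defenders react to the *same* attackers. Two defenders that chase one attacker end up in the same place and then chase the next one together. Eventually the whole team may act as a single defender, while every individual frequency agrees with the model.

In this paper, we show that a simple device controls this effect. At each stage, each defender tosses a private fair coin. On heads it looks at the real attacker. On tails it acts on a *phantom* drawn from the same distribution. No individual statistic changes, but the correlation across the team becomes bounded, uniformly in the number of defenders, the horizon, and the dynamics. No mixing or weak-interaction assumption is needed. The result is a guarantee of one third against a fully informed dispatcher, obtained from single-defender optimizations alone. To our knowledge, it is the first constant-factor guarantee for egocentric modeling by general Markovian agents that respond to a common stream of tasks.

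Our drill allows arbitrarily many heterogeneous defenders on arbitrary terrain. It omits two features of [1]: the motion of a defender does not depend on its teammates, and arrivals do not depend on earlier interceptions.

Section II gives the model and the benchmarks. Section III introduces phantoms and the iteration. Section IV states and proves the results, and Section V discusses related work and limitations.

## II. CENTRALIZED AND DECENTRALIZED OPTIMIZATION

### A. Markov Model

A drill has stages $k=1,\dots,H$. At stage $k$ an attacker $\alpha(k)\in A_k\cup\{0\}$ appears, where $0$ means that there is none. The finite label sets $A_k$ are disjoint and contain $d$ labels in total. A label may encode a location, a flight path, a deadline, and a value.

The variables $\alpha(1),\dots,\alpha(H)$ are independent, with known laws $\lambda_k(\cdot)$. For $j\in A_k$, write $k_j=k$ and $\lambda_j=\lambda_k(j)>0$.

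Defender $i\in\{1,\dots,N\}$ has a finite state space and at most $m$ actions in each state. After $\alpha(k)$ appears, it takes an action $u_i(k)$ and moves according to

$$x_i(k+1)\sim T_{ik}\big(\cdot\mid x_i(k),u_i(k)\big).$$

Initial states and transition noises are independent of each other and of the attackers. The available actions do not depend on the attackers. Fuel, ammunition, and random travel or reloading times can be included in the state.

Let $\xi_i$ be the full state and action trajectory of defender $i$. An arbitrary function $w_{ij}(\xi_i)\in[0,1]$ gives the value of its engagement with attacker $j$, with zero for a miss. Duplicated effort is wasted, so the team payoff is

$$\sum_{k:\,\alpha(k)\ne0}\ \max_i\, w_{i\alpha(k)}(\xi_i).\tag{1}$$

Two special classes will be used.

- Engagements are *settled on arrival* if $w_{ij}$ depends only on $x_i(k_j)$ and $u_i(k_j)$. An engagement may still have a lasting random effect on the defender.
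- A drill has *capacity $K$* if there is a lifetime $D\ge1$ with the following two properties. Each $w_{ij}$ depends only on states and actions up to stage $k_j+D$. For every $i$, every trajectory $\xi_i$, and every run of at most $D$ consecutive stages, at most $K$ of these stages carry a label $j$ with $w_{ij}(\xi_i)>0$.

### B. Fully Centralized Optimization

Let $W_{\rm c}$ be the largest expected payoff (1) of a controller that observes the entire past, including the current attacker, and chooses all actions.

A *dispatcher* has the same information and authority. However, when attacker $j$ arrives, it must name one defender $i$, and it receives only $w_{ij}(\xi_i)$. Let $W_{\rm d}$ be its optimal expected payoff. Then $W_{\rm d}\le W_{\rm c}$, with equality if engagements are settled on arrival.

### C. Fully Decentralized Optimization

In its own optimization, a defender is alone and observes independent attackers $\beta(k)\sim\lambda_k$. Along with its action, it chooses a *claim* $c(k)\in\{0,\beta(k)\}$. It is credited only for the attackers it claims.

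Its model of the team is a vector $\theta\in\mathbb R_+^d$, where $\theta_j$ is the mean number of defenders that claim $j$ upon observing it. A claim on $j$ is charged the toll

$$p_j=p(\theta_j),\qquad p(t)=\Gamma\max\{t-1,0\},\qquad \Gamma=50(1+\tau\log N),$$

where $\tau>0$ is a temperature. As with the modified cost in [1], the toll discourages a defender from doing work that the team already covers.

The local state is the *record*

$$z(k)=\big(x(1),u(1),c(1),\dots,x(k-1),u(k-1),c(k-1),x(k)\big).$$

Unclaimed attackers are not recorded. We use the entropy-smoothed Bellman recursion [8]:

$$J_{H+1}(z)=\sum_{k:\,c(k)\neq0}\big(w_{ic(k)}(\xi)-p_{c(k)}\big),$$

$$Q_k(z,u,c)=\sum_{x'}T_{ik}(x'\mid x(k),u)\,J_{k+1}(z,u,c,x'),$$

$$J_k(z)=\sum_b\lambda_k(b)\,\tau\log\sum_{u}\sum_{c\in\{0,b\}}e^{Q_k(z,u,c)/\tau}.$$

On observing $b$, the defender uses the softmax policy

$$\mu_i^\theta(u,c\mid z,b)\propto e^{Q_k(z,u,c)/\tau},\qquad c\in\{0,b\}.\tag{2}$$

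If engagements are settled on arrival, then $J_k(z)$ is the reward already accrued plus a function of $x(k)$. In that case the policy depends only on $(k,x(k),b)$, and the recursion has polynomial size.

For any single-defender policy $\mu$, let $R_i(\mu)$ be the expected value of its claimed engagements, before tolls. Let

$$y_{ij}(\mu)=\Pr[c(k_j)=j\mid\beta(k_j)=j].$$

With the inner product $\langle a,b\rangle=\sum_j\lambda_ja_jb_j$, whose norm is denoted $\|\cdot\|$, the net reward is $R_i(\mu)-\langle p,y_i(\mu)\rangle$. Finally, set

$$R(\theta)=\sum_iR_i(\mu_i^\theta),\qquad \Pi(\theta)=\sum_iy_i(\mu_i^\theta).$$

## III. EVOLUTIONARY COOPERATION WITH PHANTOMS

Fix $\rho\in(0,1]$. In the actual drill, defender $i$ applies (2) to the observations

$$\beta_i(k)=\begin{cases}\alpha(k),&\text{with probability }\rho;\\ \text{a fresh sample from }\lambda_k,&\text{with probability }1-\rho.\end{cases}\tag{3}$$

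All coins and samples are private and independent. A defender treats phantoms exactly as it treats real attackers, and it takes no notice of interceptions by others. Let $W_\rho(\theta)$ be the expected team payoff (1), which counts only real attackers.

Two consequences of (3) will be used repeatedly.

1) For every $\rho$, the process $(z_i,\beta_i)$ has exactly the law assumed in Section II-C.
2) Conditionally on the real attackers, the defenders are independent.

Each iteration consists of one drill. Afterwards, the claims are tallied, including claims on phantoms:

$$\theta_{{\rm obs},j}=\frac{\#\{i: c_i(k_j)=j\}}{\lambda_j}.\tag{4}$$

By property 1), this vector has mean $\Pi(\theta)$. The model is *consistent* if $\theta=\Pi(\theta)$.

The consistency condition does not involve $\rho$. Performance depends on it strongly, as Table I shows.

**TABLE I. Performance at the consistent model, as $\tau\to0$.**

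| Setup | Drill | Benchmark | Fraction earned |
|---|---|---|---|
| No phantoms | Settled on arrival | $W_{\rm c}$ | can be $\le 7/N$ |
| $\rho=1/2$ | Settled on arrival | $W_{\rm c}$ | $\ge1/3$ |
| $\rho=1/2$ | Arbitrary | $W_{\rm d}$ | $\ge1/3$ |
| $\rho=1/2$ | Deterministic motion, capacity $K$ | $W_{\rm c}$ | $\ge\frac1{6(K+1)}$; can be $\le\frac7K$ |

## IV. ANALYSIS OF CONVERGENCE AND PERFORMANCE

### A. Iterations and Main Results

**Algorithm 4.1:**

1) *Initialization:* $n=0$ and $\theta(0)=0$.
2) *Iteration $n$:*
   a) Each defender computes its policy (2) from $\theta(n)$.
   b) A fresh drill is run with the observations (3).
   c) The vector $\theta_{\rm obs}(n)$ is formed by (4).
3) *Update:* $\theta(n+1)=\theta(n)+\frac1{n+1}\big(\theta_{\rm obs}(n)-\theta(n)\big)$. Increase $n$ and return to step 2.

Write $\varepsilon=\tau NH\log(2m)$ for the smoothing error.

**Theorem 4.1:** Consider any drill of Section II-A and any $\tau>0$.

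a) There is a unique consistent model $\theta^*$. For every $\rho$, Algorithm 4.1 satisfies $\theta(n)\to\theta^*$ almost surely, and for $n\geq1$,

$$E\,\big|W_\rho(\theta(n))-W_\rho(\theta^*)\big|^4\le\frac{\Gamma^2dH^5N^4}{2\tau^2}\cdot\frac{1+\log n}{n}.$$

b) With $\rho=1/2$,

$$W_{1/2}(\theta^*)\ge\tfrac13\,(W_{\rm d}-\varepsilon).$$

In particular, $W_{1/2}(\theta^*)\ge\frac13(W_{\rm c}-\varepsilon)$ if engagements are settled on arrival.

Thus polynomially many drills suffice to approach the guarantee, whatever the sizes of the state spaces.

When attackers wait, a centralized controller can gain by postponing assignments. The next theorem bounds the resulting loss. Its converse applies to a wider class of methods than Algorithm 4.1.

An *egocentric rule* gives each defender a policy as a function of its index, $N$, its own chain and payoffs, the arrival laws, and a vector $\theta$ indexed by attackers. The policy may use private randomness, the defender's own history, and all arrivals so far. The rule is *label-free* if every relabeling of attackers and actions that preserves these inputs also preserves the policy. The rule (2)–(3) is label-free. Call $\theta$ *symmetric* if $\theta_j$ depends only on $k_j$.

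**Theorem 4.2:**

a) If initial states and transitions are deterministic and the drill has capacity $K$, then

$$W_{1/2}(\theta^*)\ge\frac{W_{\rm c}}{6(K+1)}-\frac\varepsilon3.$$

b) For every $K\ge2$ and all sufficiently large $N$, there is such a drill in which every label-free rule earns at most $7W_{\rm c}/K$ at every symmetric $\theta$. In this drill $\theta^*$ is symmetric, so $W_\rho(\theta^*)\le7W_{\rm c}/K$ for all $\rho$ and $\tau$.

The phantoms cannot be left out.

**Proposition 4.1:** For every $N$, there is a drill with engagements settled on arrival in which $W_1(\theta^*)\le7W_{\rm c}/N$ for all sufficiently small $\tau$.

### B. Proof of Theorem 4.1

The proof consists of five claims, of which Claim 4.4 is the central one.

For two single-defender policies, let $\mathcal K(\mu,\mu')$ be the expectation under $\mu$ of the sum, over stages, of the relative entropy of $\mu(\cdot\mid z,b)$ with respect to $\mu'(\cdot\mid z,b)$. Let $\mathcal H(\mu)\in[0,H\log(2m)]$ be the corresponding expected sum of entropies. Substituting (2) and telescoping the Bellman recursion gives

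$$R_i(\mu)-\langle p,y_i(\mu)\rangle+\tau\mathcal H(\mu)=E\,J_1-\tau\mathcal K(\mu,\mu_i^\theta).\tag{5}$$

**Claim 4.1:** The map $\Pi$ has a unique fixed point $\theta^*$. It satisfies $\theta_j^*\le\delta:=1.02$ for all $j$.

*Proof:* The vector $\Pi(\theta)$ is a continuous function of the tolls and lies in $[0,N]^d$. Brouwer's theorem gives a fixed point.

Let $\theta,\theta'$ have tolls $p,p'$. Applying (5) to both policies at both toll vectors yields

$$-\langle p-p',\Pi(\theta)-\Pi(\theta')\rangle=\tau\sum_i\big[\mathcal K(\mu_i^\theta,\mu_i^{\theta'})+\mathcal K(\mu_i^{\theta'},\mu_i^\theta)\big]\ge0.\tag{6}$$

Since $p(\cdot)$ is nondecreasing and $\Gamma$-Lipschitz, $\langle p-p',\theta-\theta'\rangle\ge\|p-p'\|^2/\Gamma$. Two fixed points therefore have equal tolls, and hence coincide.

Adding a claim on $j$ to a record changes the terminal reward by at most $1-p_j$. The recursion is monotone and commutes with adding constants, so $Q_k(z,u,j)\le Q_k(z,u,0)+1-p_j$. It follows that

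$$\Pi_j(\theta)\le Ne^{(1-p_j)/\tau}.$$

If $\theta_j^*>1.02$, then $p(\theta_j^*)>1+\tau\log N$. This gives $\theta^*_j=\Pi_j(\theta^*)<1$, a contradiction. $\square$

**Claim 4.2:** Theorem 4.1 a) holds.

*Proof:* Let $p^*$ be the tolls at $\theta^*$, and define

$$\Lambda(\theta)=\sum_j\lambda_j\int_{\theta_j^*}^{\theta_j}\big(p(t)-p_j^*\big)\,dt.$$

Monotonicity and the Lipschitz bound give

$$\frac{\|p-p^*\|^2}{2\Gamma}\le\Lambda(\theta)\le\langle p-p^*,\theta-\theta^*\rangle,$$

$$\Lambda(\theta+h)\le\Lambda(\theta)+\langle p-p^*,h\rangle+\tfrac\Gamma2\|h\|^2.$$

By (6), $\langle p-p^*,\Pi(\theta)-\theta\rangle\le-\Lambda(\theta)$. Write $\Lambda_n=\Lambda(\theta(n))$, and let $E_n$ denote expectation given the first $n$ drills. Then

$$E_n\Lambda_{n+1}\le\frac n{n+1}\Lambda_n+\zeta_n,\qquad \zeta_n=\frac{\Gamma\,E_n\|\theta_{\rm obs}(n)-\theta(n)\|^2}{2(n+1)^2}.$$

The count in (4) is at most $N$ and has mean at most $\lambda_jN$, so $E\|\theta_{\rm obs}(n)\|^2\le dN^2$. The same bound holds for $\theta(n)$, which is an average of such vectors. Both vectors are nonnegative, so $E\zeta_n\le\Gamma dN^2/(n+1)^2$. Induction gives

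$$E\Lambda_n\le\Gamma dN^2\,\frac{1+\log n}n.\tag{7}$$

A nonnegative adapted sequence with $E_n\Lambda_{n+1}\le\Lambda_n+\zeta_n$, where $\zeta_n\geq0$ and $\sum_n\zeta_n<\infty$ almost surely, converges almost surely [9]. By (7) and Fatou's lemma, the limit is zero. Hence the tolls converge to $p^*$, and $\Pi(\theta(n))\to\theta^*$. The differences $\theta_{\rm obs}(n)-\Pi(\theta(n))$ are bounded martingale differences, so their averages tend to zero. Thus $\theta(n)\to\theta^*$.

Now compare the laws of the whole drill under $\theta$ and $\theta^*$. Only the policies differ. By the chain rule and property 1), the relative entropy of these laws is $\sum_i\mathcal K(\mu_i^\theta,\mu_i^{\theta^*})$. By (6) and $\sum_j\lambda_j\le H$, this is at most $N\sqrt H\,\|p-p^*\|/\tau$. The payoff lies in $[0,H]$, so Pinsker's inequality gives

$$|W_\rho(\theta)-W_\rho(\theta^*)|^4\le\frac{H^5N^2}{4\tau^2}\|p-p^*\|^2\le\frac{\Gamma H^5N^2}{2\tau^2}\Lambda(\theta).$$

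Combining this with (7) proves the rate. $\square$

Call single-defender policies $\mu_1,\dots,\mu_N$ *feasible* if $\sum_iy_{ij}(\mu_i)\le1$ for all $j$. They may be randomized and history dependent.

**Claim 4.3:** For all feasible policies, $R(\theta^*)\ge\sum_iR_i(\mu_i)-\varepsilon$. In particular, $R(\theta^*)\ge W_{\rm d}-\varepsilon$.

*Proof:* The unsmoothed single-defender problem is a finite Markov decision problem with state $(z,b)$, so it has an optimal policy depending only on that state. By (5), the net reward of $\mu_i^{\theta^*}$ is within $\tau H\log(2m)$ of this optimum. Summing over $i$ gives

$$R(\theta^*)\ge\sum_iR_i(\mu_i)+\Big\langle p^*,\ \theta^*-\sum_iy_i(\mu_i)\Big\rangle-\varepsilon.$$

The inner product is nonnegative, because $p_j^*>0$ implies $\theta_j^*>1$.

For the second statement, let $\mu_i$ run an optimal dispatcher on the observed attackers, simulating the other defenders privately. It takes the actions prescribed for defender $i$ and claims an attacker when $i$ is named. These policies are feasible, and $\sum_iR_i(\mu_i)=W_{\rm d}$. $\square$

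The quantity $R(\theta^*)$ counts phantoms and duplicated engagements. It remains to show that a constant fraction of it is actually earned. From now on, the defenders use $\theta^*$.

For a tuple $f=(f_1,\dots,f_N)$ of real functions of the stage-$k$ records, define

$$G_k(f)=\sum_iE\{f_i(z_i(k))\mid\alpha(1),\dots,\alpha(k-1)\},\qquad |f|_k^2=\sum_iE\,f_i(z_i(k))^2.$$

The variance of $G_k(f)$ measures how strongly the common attackers have aligned the team. Cauchy–Schwarz bounds it only by $N|f|_k^2$.

**Claim 4.4:** Let $\rho<1$ and $\kappa=2\delta\rho^2/(1-\rho^2)$. For every $k$ and $f$,

$$\operatorname{Var}G_k(f)\le\kappa\,|f|_k^2.$$

*Proof:* We use induction on $k$. At $k=1$ the variance is zero. Assume the claim at stage $k$, and let $f$ be a tuple for stage $k+1$. Abbreviate $z_i=z_i(k)$, $z_i'=z_i(k+1)$, $\beta_i=\beta_i(k)$, $c_i=c_i(k)$, and $\lambda=\lambda_k$. Define

$$\bar f_i(z)=E\{f_i(z_i')\mid z_i=z\},\qquad f_i^b(z)=E\{f_i(z_i')\mid z_i=z,\ \beta_i=b\}-\bar f_i(z),$$

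and

$$\eta_i=f_i(z_i')-\bar f_i(z_i),\qquad \Delta=\sum_iE\eta_i^2=|f|_{k+1}^2-|\bar f|_k^2.$$

Since $\beta_i$ is independent of $z_i$, we have $\sum_b\lambda(b)f^b=0$. Jensen's inequality gives $\sum_b\lambda(b)|f^b|_k^2\le\Delta$.

*Step 1: propagation of the variance.* By (3),

$$G_{k+1}(f)=G_k(\bar f)+\rho\,G_k(f^{b})\big|_{b=\alpha(k)}.$$

The second term has conditional mean zero given $\alpha(1),\dots,\alpha(k-1)$, so the two terms are uncorrelated. Put

$$\phi(b)=E\,G_k(f^b)=\sum_iE\{\eta_i\mid\beta_i=b\},\qquad\sigma^2=\sum_b\lambda(b)\phi(b)^2.$$

Applying the induction hypothesis to $\bar f$ and to each $f^b$ gives

$$\begin{aligned}\operatorname{Var}G_{k+1}(f)&=\operatorname{Var}G_k(\bar f)+\rho^2\sum_b\lambda(b)\big[\operatorname{Var}G_k(f^b)+\phi(b)^2\big]\\&\le\kappa|\bar f|_k^2+\rho^2(\kappa\Delta+\sigma^2).\end{aligned}\tag{8}$$

*Step 2: the effect of one attacker.* We show that

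$$\sigma^2\le2\delta\Delta.\tag{9}$$

Given $(z_i,c_i)$, the next record $z_i'$ is independent of $\beta_i$. Indeed, if $c_i\ne0$, then $\beta_i=c_i$. If $c_i=0$, then by (2) the action has law proportional to $e^{Q_k(z_i,u,0)/\tau}$, whatever was observed. Setting $\phi_i=E\{\phi(\beta_i)\mid z_i,c_i\}$, we obtain

$$\sigma^2=\sum_iE\{\eta_i\,\phi(\beta_i)\}=\sum_iE\{\eta_i\phi_i\}\le\Big(\Delta\sum_iE\phi_i^2\Big)^{1/2}.\tag{10}$$

Fix $i$ and $z_i=z$. Let $a(b)=a_i(z,b)$ be the probability of a nonzero claim on observing $b$, so that $a(0)=0$. Let $\bar a=\sum_b\lambda(b)a(b)$, which is less than one by (2). Then

$$E\{\phi_i^2\mid z_i=z\}=\sum_b\lambda(b)a(b)\phi(b)^2+\frac{\big(\sum_b\lambda(b)(1-a(b))\phi(b)\big)^2}{1-\bar a}.$$

Since $\phi$ has mean zero under $\lambda$, the numerator is $\operatorname{Cov}_\lambda(a,\phi)^2$. Since $0\le a\le1$, it is at most $\bar a(1-\bar a)\sigma^2$. Therefore

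$$E\{\phi_i^2\mid z_i=z\}\le\sum_b\lambda(b)\,a_i(z,b)\big(\phi(b)^2+\sigma^2\big).$$

Consistency now enters. For each $b\ne0$, Claim 4.1 gives $\sum_iE\,a_i(z_i,b)=\theta_b^*\le\delta$. Hence $\sum_iE\phi_i^2\le2\delta\sigma^2$, and (10) yields (9).

*Step 3: conclusion.* The definition of $\kappa$ is equivalent to $\rho^2(\kappa+2\delta)=\kappa$. Thus (8) and (9) give

$$\operatorname{Var}G_{k+1}(f)\le\kappa\big(|\bar f|_k^2+\Delta\big)=\kappa|f|_{k+1}^2.\qquad\square$$

**Claim 4.5:** Let $\rho<1$ and $M=\delta+\kappa$. Then

$$W_\rho(\theta^*)\ge\frac{1-e^{-\rho M}}M\,R(\theta^*).$$

*Proof:* Fix an attacker $j$, let $k=k_j$, and put $v_i=E\{w_{ij}(\xi_i)\mid z_i(k+1)\}$. The later observations and noises of defender $i$ are independent of the whole system's history through stage $k$. So $v_i$ is also the conditional mean of $w_{ij}(\xi_i)$ given that history. By Jensen's inequality, attacker $j$ contributes at least

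$$\lambda_j\int_0^1\Pr\big[\max_iv_i>s\ \big|\ \alpha(k)=j\big]\,ds\tag{11}$$

to the team payoff.

Fix $s$, and define

$$f_i(z)=\Pr[c_i(k)=j,\ v_i>s\mid z_i(k)=z,\ \beta_i(k)=j].$$

Let $G=G_k(f)$ and $t=EG$. Then $t\le\theta_j^*\le\delta$ and $|f|_k^2\le t$. Claim 4.4 gives $EG^2\le t^2+\kappa t\le Mt$.

Condition on $\alpha(1),\dots,\alpha(k-1)$ and on $\alpha(k)=j$. Consider the event that defender $i$ looks at the real attacker, claims it, and has $v_i>s$. These $N$ events are independent, and their probabilities sum to $\rho G$. The probability in (11) is therefore at least $E\{1-e^{-\rho G}\}$.

The function $g(x)=(1-e^{-\rho x})/x=\int_0^\rho e^{-rx}dr$ is convex and decreasing. If $t>0$, Jensen's inequality for the probability measure with density $G/t$ gives

$$E\{1-e^{-\rho G}\}=E\{G\,g(G)\}\ge t\,g(EG^2/t)\ge t\,g(M).$$

The resulting bound is trivial if $t=0$. The integral of $t$ over $s\in[0,1]$ is

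$$\sum_iE\big\{\mathbf 1[c_i(k)=j]\,w_{ij}(\xi_i)\ \big|\ \beta_i(k)=j\big\}.$$

Multiplying by $\lambda_j$ and summing over $j$ gives $R(\theta^*)$. $\square$

For $\rho=1/2$ we have $\kappa=0.68$ and $M=1.7$, and $(1-e^{-0.85})/1.7>0.336$. Hence

$$W_{1/2}(\theta^*)\ge\tfrac13R(\theta^*).\tag{12}$$

Together with Claim 4.3, this proves Theorem 4.1 b). $\square$

### C. Proof of Theorem 4.2

Part a) follows from (12), Claim 4.3, and the next claim.

**Claim 4.6:** Under the hypotheses of part a), there are feasible policies with $\sum_iR_i(\mu_i)\ge W_{\rm c}/(2(K+1))$.

*Proof:* Fix a deterministic optimal centralized policy. All trajectories are then functions of the arrival sequence, which we denote by $\omega$. Credit each attacker that yields positive value to the first defender attaining the maximum in (1).

Cut time into blocks of $D$ stages, the last possibly shorter. Select either the odd or the even blocks, so that attackers arriving in selected blocks contribute at least $W_{\rm c}/2$. The credits in a block are determined by $\omega$ up to the end of the following block.

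Fix $i$. In each selected block, at most $K$ stages are credited to $i$. Given $\omega$, mark at most one of these stages, choosing each with probability $1/(K+1)$, independently across blocks. Let $\iota(k)$ indicate a mark, and define

$$q_j=\Pr\big[\omega(k)=j,\ \iota(k)=1\ \big|\ (\omega(l),\iota(l))_{l<k}\big],\qquad j\in A_k.$$

We check that $q_j\le\lambda_j$. It vanishes unless $k$ lies in a selected block with no earlier mark. In that case, let $h$ consist of $\omega(1),\dots,\omega(k-1)$ and the marks of earlier blocks. Those marks depend only on earlier arrivals and independent coins, so $\omega(k)$ is independent of $h$. Hence

$$\Pr[\omega(k)=j,\ \iota(k)=1\mid h]\le\frac{\lambda_j}{K+1}.$$

Given $h$, the current block has no mark at all with probability at least $1/(K+1)$. Conditioning on the absence of an earlier mark therefore gives $q_j\le\lambda_j$.

The policy $\mu_i$ generates a private copy of $(\omega,\iota)$ stage by stage. On observing $j$, it sets $(\omega(k),\iota(k))=(j,1)$ and claims $j$ with probability $q_j/\lambda_j$. Otherwise it makes no claim, sets $\iota(k)=0$, and draws $\omega(k)$ from its conditional law given the earlier pairs and $\iota(k)=0$. In both cases it takes the action that the centralized policy prescribes for defender $i$ on $\omega$.

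The private copy has the correct joint law. Since motion is deterministic, the trajectory is exactly that of defender $i$ under the centralized policy on $\omega$. Thus $R_i(\mu_i)$ is $1/(K+1)$ times the expected value credited to $i$ in selected blocks. Each attacker is credited at most once, so the policies are feasible. Summing over $i$ proves the claim. $\square$

**Claim 4.7:** Theorem 4.2 b) holds.

*Proof:* Let $H=NK$ and $L=HK$. At every stage $k$ an attacker $(k,v)$ appears, with $v$ uniform on $\mathbb Z_L^{K-1+N}$. Coordinates $1,\dots,K-1$ are *shared*, and coordinate $K-1+i$ is *private* to defender $i$.

The defenders act only at stage $H$. Defender $i$ then makes one sweep. It chooses one of its $K$ coordinates $l$, a value $a\in\mathbb Z_L$, and a set of at most $K$ stages. It intercepts, with value one, the attackers of those stages that have $v_l=a$. This drill is deterministic and has capacity $K$ with $D=H$.

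*Centralized payoff.* In one private coordinate, let $X$ count the values taken by exactly $K$ attackers. Then

$$EX=L\binom HKL^{-K}(1-1/L)^{H-K}\ge\tfrac12LK^{-2K}.$$

Changing one attacker changes $X$ by at most two, so the Efron–Stein inequality gives $\operatorname{Var}X\le2H$. Hence $\Pr[X=0]\to0$ as $N\to\infty$.

Let each defender sweep a uniformly chosen such value of its private coordinate, if one exists. By exchangeability, it intercepts the attacker of a given stage with probability $(1-o(1))K/H=(1-o(1))/N$. These events are independent across defenders. So $W_{\rm c}\ge(1-e^{-1}-o(1))H\ge NK/2$ for large $N$.

*Egocentric payoff.* At a symmetric $\theta$, permuting the $K$ coordinates available to defender $i$ preserves all of its inputs. A label-free rule therefore chooses the private coordinate with probability $1/K$. All private sweeps together intercept at most $N$ attackers in expectation.

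Call an attacker *crowded* if, in some shared coordinate, two other attackers have the same value as it does. The expected number of crowded attackers is at most

$$H(K-1)\binom{H-1}2L^{-2}\le N/2.$$

A sweep in a shared coordinate intercepts at most two uncrowded attackers. The expected payoff is thus at most $N+2N+N/2\le7W_{\rm c}/K$.

Finally, translations of $v$, with the corresponding translations of $a$, preserve the drill. By uniqueness they preserve $\theta^*$, which is therefore symmetric. $\square$

### D. Proof of Proposition 4.1

Let there be $L=2N$ sites, indexed by $\mathbb Z_L$. At each stage, an attacker appears with a uniformly distributed origin and destination $(a,b)\in\mathbb Z_L^2$.

Each defender starts *ready* at an independent uniform site. A ready defender may stay or move to any site. After moving, it must rest for one stage. It intercepts the current attacker $(a,b)$, with value one, if it is ready at $a$ and moves to $b$. Engagements are settled on arrival.

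First consider the unsmoothed single-defender problem without tolls. Let $V_k$ be the value of being ready at stage $k$, with $V_{H+1}=V_{H+2}=0$. Backward induction gives

$$V_k-V_{k+1}=\frac{1-(V_{k+1}-V_{k+2})}{L}\in\Big[\frac1{2L},\frac1L\Big],\qquad k\le H.$$

Before stage $H$, the unique optimal motion is therefore to intercept when possible and otherwise stay.

Suppose each defender follows this motion and claims only what it intercepts. Its site is uniform at every stage, so the total claim probability of any attacker is at most $N/L=1/2$. These policies are feasible. Since $W_{\rm c}\ge W_{1/2}(\theta^*)$ for every $\tau$, Claim 4.3 and (12) give

$$W_{\rm c}\ge\frac{NV_1}3\ge\frac{NH}{6L}.\tag{13}$$

Now take $\rho=1$. By uniqueness, $\theta^*$ is translation invariant, so each defender's site is again uniform. A defender away from the origin of $j$ gains nothing by claiming it, and claims it with probability at most $e^{-p_j^*/\tau}$. Hence $\theta_j^*\le\frac12+Ne^{-p_j^*/\tau}$. A positive toll requires $\theta_j^*>1$, so $p_j^*\le\tau\log(2N)$. As $\tau\to0$, the tolls vanish, and the motion before stage $H$ converges to the optimal motion above.

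Under that motion, defenders in the same state remain together. Moreover, the following sequence brings the whole team to one state from any configuration: present $(a,0)$ twice in succession for each $a\ne0$, and then present $(1,0)$ once more. The expected time until the team merges is therefore bounded independently of $H$. After merging, the team earns at most $1/L$ per stage in expectation. Thus

$$\limsup_{\tau\to0}W_1(\theta^*)\le H/L+C_N,$$

where $C_N$ depends only on $N$. Choosing $H>6LC_N$ and comparing with (13) completes the proof. $\square$

## V. CONCLUDING REMARKS

A consistent egocentric model limits how many defenders respond to each attacker on average. By itself, this does not prevent the team from merging. With phantoms, correlation is removed as fast as the shared attackers create it, and the limit on the average becomes a performance guarantee.

Several ingredients come from earlier work. The iteration is that of [1]. Coordinating Markov decision problems through prices on expected resource use is an established method [10], and the convergence proof is a Lyapunov argument of the kind used for smoothed fictitious play [11]. Claim 4.4 was suggested by the theorem of Schramm and Steif [12], that a function is sensitive to noise if some algorithm computes it while reading each input with small probability. Here the reading probabilities are summed over a team, and the order of time permits a direct induction.

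Simulating events to preserve prescribed marginals, as in Claim 4.6, is familiar from online contention resolution [13] and from matching with reusable resources [14]. Those methods rely on a central arbiter. A team without an arbiter could also attain a constant fraction if each member privately simulated the entire centralized solution, by the correlation gap bound of [15]. That requires solving the joint problem, which egocentric modeling is meant to avoid.

We do not claim that $1/3$ is optimal, but no silent team can be guaranteed more than $1-1/e$. To see this, present $n$ certain attackers to $rn$ defenders, each of which privately holds one shot with probability $1/r$. A dispatcher intercepts at least $n-\sqrt n$ in expectation, while a silent team intercepts at most $n(1-(1-1/r)^r)$. The best constant for egocentric modeling remains open. So do extensions to the cohesive motion and reappearing attackers of [1], where the conditional independence used in Claim 4.5 is lost.
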